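# Undecidability of Lifted Convex Representations

Claude

*Autonomous unpublished manuscript*

### Abstract

We ask whether a convex cone admits a lifted representation by a direct sum of finitely many copies of another cone $G$. We exhibit an explicit five-dimensional cone for which no algorithm answers this question when $G$ is the input. This remains true when $G$ is given as the projection of a linear matrix inequality of bounded size with rational data. Consequently, no system of finitely checkable obstructions certifies all cases of non-representability, and the least number of copies of $G$ has no computable upper bound. The proof rests on a new invariant, which relates representations to algebraic trajectories of dynamical systems. The same invariant yields a continuum of five-dimensional cones, all representable by $3\times3$ semidefinite blocks, none of which is representable by finitely many of the others.

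**Keywords:** convex optimization, lifted representations, semidefinite representations, facial structure, undecidability

**AMS Subject Classification:** 90C25, 90C22, 52A20, 14P10, 03D35

## 1 Introduction, Motivation and Definitions

Software for conic optimization accepts a short list of cones. Any other convex constraint must first be rewritten, usually with auxiliary variables, in terms of several copies of those cones. Thus every cone $G$ determines a modelling language, and two questions arise for a given constraint. Can it be written in this language? If so, how long is the shortest way of writing it?

Chua and Tunçel [8] set up a framework for both questions. They proposed to rule out representations by properties that pass from the representing cone to the represented one. They also proposed to compare representations by measures of efficiency, the simplest being dimension. We show that, when $G$ is allowed to vary, no effective test of the first kind is complete, and the dimension of the smallest representation has no computable bound.

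A cone is *proper* if it is closed, convex and pointed, and has nonempty interior. We write $G^*$ for the dual cone, $G^k$ for the direct sum of $k$ copies of $G$, and $\mathbb S^n_+$ for the cone of $n\times n$ positive semidefinite matrices.

**Definition 1.1.** Let $K$ and $G$ be proper cones. Following [8], $K$ admits a *lifted-$G$-representation* if there is a linear map $\mathcal L$ such that
$$x\in\operatorname{int}(K)\iff \mathcal L(x,u)\in\operatorname{int}(G)\ \text{ for some } u.$$
We write $K\preccurlyeq G$ if $K$ admits a lifted-$G^k$-representation for some $k$, and we denote the least such $k$ by $\kappa(K,G)$.

A sufficient condition for a lifted-$G$-representation is
$$K=\pi(G\cap W),\qquad W\cap\operatorname{int}(G)\neq\emptyset,\tag{1}$$
where $W$ is a subspace and $\pi$ is linear (use Theorems 6.5 and 6.6 of [17]). This is a *proper lift* in the sense of [11]. The representations we construct have this form, so our results hold for proper lifts as well.

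**Definition 1.2.** An *SDP description* of a set is an expression of it as
$$\Big\{x:\ A_0+\sum_i x_iA_i+\sum_j u_jB_j\succeq0\ \text{ for some }u\Big\}.$$
Its *size* is the order of the matrices plus the number of variables. It is *rational* if the matrices are.

From SDP descriptions one obtains descriptions of intersections, direct sums, and linear images and preimages. Ramana's exact dual [16] also gives a description of the dual of any cone that has one. All these constructions are explicit, preserve rationality, and bound the new size in terms of the old sizes.

**Example 1.1.** Let $V$ be the five-dimensional space of real polynomials in $s$ of degree at most four. Let $R\subset V$ be the convex cone generated by the nonnegative *quasiconvex* polynomials, that is, those whose sublevel sets are intervals. For $t\in\mathbb R$ put
$$\sigma_t(s):=\big((s-t)^2-1\big)^2 .$$
The cone that we try to represent is
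$$K_0:=R+\operatorname{cone}\{\sigma_t:t\in\mathbb R\}.$$

Our results are the following.

- From every integer polynomial $F$ one can compute a rational SDP description of a proper cone $G_F$ such that $K_0\preccurlyeq G_F$ if and only if $F$ has an integer zero (Theorem 6.1).
- The relation $K_0\preccurlyeq G$ is therefore undecidable, and $\kappa(K_0,G)$ has no computable bound, even for descriptions of bounded size (Corollary 6.1).
- The preorder $\preccurlyeq$ has an antichain of continuum many five-dimensional cones below $\mathbb S^3_+$ (Theorem 4.1).

In the first two statements the representing cone is the input. We do not settle whether lifted-SDP-representability or lifted-SOCP-representability of a given cone is decidable.

Much is known about particular representing cones. Scheiderer showed that second-order cones represent all closed convex semialgebraic sets in the plane [20], and all compact ones with Nash-smooth, positively curved boundary [21]. The exponential cone represents second-order cones [5] and power cones [10]. On the negative side, Fawzi [9] proved that second-order cones do not represent $\mathbb S^3_+$. Averkov [2] and Saunderson [18] developed his argument into a general obstruction based on neighbourliness. Some convex semialgebraic sets have no SDP description at all [19, 4], and this was recently shown even for some hyperbolicity cones [15]. For a fixed number of copies, lifts are characterized by the factorization theorem of Gouveia, Parrilo and Thomas [11], and their existence is decidable by quantifier elimination. We know of no earlier undecidability result for conic lifts.

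Several of our tools come from this literature. Section 2 uses the factorization argument of [23, 11] and, like [9, 2, 18], studies patterns of zeros. Lemma 6.1 contains a compact version of an observation of Scheiderer [20, Proposition 3.5]. Encoding Diophantine equations by linear difference equations is also an established idea; see [1].

## 2 An Invariant of Lifted Representations

We say that a statement about $t$ holds *eventually* if it holds for all sufficiently large $t$. We use the following standard facts [3].

- A semialgebraic condition on $t$ either holds eventually or fails eventually.
- A semialgebraic function of $t$ is eventually analytic, and eventually constant or strictly monotone. Unless it is eventually zero, it is asymptotic to $ct^e$ with $c\ne0$ and $e\in\mathbb Q$.
- The germs of such functions at $+\infty$ form a field algebraic over $\mathbb R(t)$, and so do the germs at $-\infty$.
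- From a semialgebraic family of nonempty sets one can choose elements semialgebraically.

Throughout, $\varphi$ is either the *shift* $t\mapsto t+2$ or a dilation $t\mapsto\rho t$ with $\rho>1$. By monotonicity, a semialgebraic map $f$ with $f\circ\varphi=f$ eventually is eventually constant.

**Definition 2.1.** A *$\varphi$-chain* in a closed convex cone $H$ is a pair of semialgebraic maps $a:(T,\infty)\to H$ and $b:(T,\infty)\to H^*$ such that
$$\langle a(t),b(t)\rangle=\langle a(\varphi(t)),b(t)\rangle=0\quad\text{eventually},$$
and such that the *kernel* $\langle a(t),b(t')\rangle$ does not vanish identically on any square $(T',\infty)^2$.

Rescaling $a$ by a positive semialgebraic function gives another chain.

**Example 2.1.** Let $\delta_t\in V^*$ be evaluation at $t$. Then $a(t):=\sigma_t$ and $b(t):=\delta_{t+1}$ form a shift-chain in $K_0$.

**Lemma 2.1.** *Let $(a,b)$ be a $\varphi$-chain in $H$. Then the following hold.*

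1. *$H^*$ has a $\varphi$-chain.*
2. *If $a=\sum_i a_i$ is a finite sum of semialgebraic maps into $H$, then some $(a_i,b)$ is a $\varphi$-chain. In particular, if $H$ is a direct sum, then one of its summands has a $\varphi$-chain.*
3. *Eventually $a(t)$ and $b(t)$ are nonzero, and $a(t)$ and $a(\varphi(t))$ span different rays.*
4. *The dimension of $H$ is at least five.*

*Proof.* For part 1, take the pair $(b,a\circ\varphi)$.

For part 2, the kernels of the pairs $(a_i,b)$ are nonnegative, so they inherit the zeros of their sum. If each of them vanished on some square $(T',\infty)^2$, so would the sum.

For part 3, the kernel vanishes on such a square if $a$ or $b$ is eventually zero. If the two rays eventually agree, then $a/\|a\|$ is eventually constant, and the kernel vanishes again.

For part 4, suppose that $\dim H\le4$. The germs of the functions $t\mapsto\langle a(t),y\rangle$ have a basis $f_1,\dots,f_j$ with $j\le4$. The Wronskians $W(f_1,\dots,f_i)$, $i\le j$, are nonzero semialgebraic germs, so they have no zeros on some half-line. On it, a nontrivial combination of $f_1,\dots,f_j$ has at most three zeros, counted with multiplicity [12, Chapter XI]. But for large $t'$, the nonnegative function $\langle a(\cdot),b(t')\rangle$ has double zeros at $t'$ and $\varphi(t')$. So the kernel vanishes on a square, a contradiction. □

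Chains pass from a represented cone to the representing cone. Faces appear in the statement because Definition 1.1 does not require boundary points of $K$ to have preimages.

**Proposition 2.1.** *Suppose that $G$ is semialgebraic, $K\preccurlyeq G$, and $K$ has a $\varphi$-chain. Then some face of $G^*$, possibly $G^*$ itself, has a $\varphi$-chain.*

*Proof.* Let $\mathcal L$ be a lifted-$H$-representation of $K$, where $H=G^k$. A functional $c$ lies in $K^*$ exactly when $(c,0)$ is nonnegative on $\mathcal L^{-1}(H)$. The range of $\mathcal L$ meets $\operatorname{int}(H)$, so Corollary 16.3.2 of [17] gives
$$K^*=\{c:\ \mathcal L^*y=(c,0)\text{ for some }y\in H^*\}.$$
Let $W$ be the subspace of those $y$ for which the second component of $\mathcal L^*y$ is zero. Let $Z$ be the smallest face of $H^*$ containing $H^*\cap W$. Then $W$ meets the relative interior of $Z$, and $(Z\cap W)^*=Z^*+W^\perp$ by Corollary 16.4.2 of [17]. For every $x\in K$ we have $\mathcal L(x,0)\in(Z\cap W)^*$.

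Let $(a,b)$ be a chain in $K$. We can now choose semialgebraic maps $\tilde a(t)\in Z^*$ and $\tilde b(t)\in Z\cap W$ with
$$\tilde a(t)-\mathcal L(a(t),0)\in W^\perp,\qquad \mathcal L^*\tilde b(t)=(b(t),0).$$
They have the same kernel as $(a,b)$. Hence $Z^*$ has a chain, and so does $Z$. Since $Z$ is a direct sum of faces of $G^*$, part 2 of Lemma 2.1 completes the proof. □

## 3 A Cone of Quartic Polynomials

Let $P\subset V$ be the cone of nonnegative polynomials. Let $\delta_\infty\in V^*$ extract the coefficient of $s^4$. The dual cone $P^*$ is generated by $\delta_\infty$ and the $\delta_t$, and it is the cone of $3\times3$ positive semidefinite Hankel matrices. Define a linear map $J:V^*\to V$ by
$$(Jz)(t):=z(\sigma_t).$$
Then $J\delta_t=\sigma_t$ and $J\delta_\infty=1$. For $z\in V^*$ and $r,p\in\mathbb R$, put
$$m_j(r):=z\big((s-r)^j\big),\qquad f_{r,p}:=y^2\big(y^2+2py+\tfrac98p^2\big),\quad\text{where }y:=s-r.$$

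**Lemma 3.1.** *The cone $R$ is generated by the polynomials $1$, $(s-r)^2$ and $f_{r,p}$. The cones $R$, $R^*$ and $K_0$ are proper and have rational SDP descriptions.*

*Proof.* A nonconstant $f\in P$ with minimizer $r$ is quasiconvex exactly when $f'=(s-r)Q$ with $Q$ nonnegative. Such a $Q$ is a sum of squares of affine functions. Since $f_{r,p}'=4y(y+\frac34p)^2$, the first claim follows.

The nonnegative quasiconvex polynomials form a closed subset of the pointed cone $P$, invariant under positive scaling. This remains true after adding the nonnegative multiples of the $\sigma_t$, whose only new limits are constants. Hence $R$ and $K_0$ are closed and pointed. They have nonempty interior because the translates of $s^4$ span $V$.

We have $z\in R^*$ if and only if $z(1)\ge0$ and
$$\begin{pmatrix}m_4(r)&m_3(r)\\ m_3(r)&\frac98m_2(r)\end{pmatrix}\succeq0\quad\text{for all }r.$$
A univariate matrix polynomial is everywhere positive semidefinite exactly when it has a positive semidefinite Gram matrix [7]. This describes $R^*$, hence its dual $R$, and hence $K_0=R+J(P^*)$. □

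**Proposition 3.1.** *No face of $R$ or of $R^*$ has a $\varphi$-chain.*

*Proof.* By parts 1 and 4 of Lemma 2.1, it suffices to exclude a chain $(a,b)$ in $R$ itself. By Carathéodory's theorem and part 2 of that lemma, we may assume that $a(t)$ is always one of the generators. Eventually it has a fixed type: constant, quadratic, or $f_{r,p}$ with $p=0$, $p>0$ or $p<0$. By part 3, for large $t$ the nonzero functional $z:=b(t)$ vanishes at two different generators of this type. So the type is not constant.

In the quadratic case, $m_2$ is a nonnegative quadratic with two zeros, so $m_2\equiv0$. Then $m_4$ is affine and nonnegative, hence constant, and $z$ is a multiple of $\delta_\infty$. The kernel therefore vanishes.

In the case $p=0$, the polynomial $m_4$ is nonnegative and has two zeros. It is convex, since $m_4''=12m_2$. Thus $m_4\equiv0$ and $z=0$, a contradiction.

In the remaining cases, the nonnegative function $z(f_{r,p})=m_4+2pm_3+\frac98p^2m_2$ vanishes at two points $(r,p)$, with $p$ nonzero and of the same sign. At both points its partial derivatives vanish. Using $m_j'=-jm_{j-1}$, this gives
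$$m_3=-\tfrac98\,p\,m_2,\qquad m_2=-\tfrac32\,p\,m_1.\tag{2}$$

Suppose that $m_1\ne0$ at both points. Then $z(1)>0$, because $z(1)=0$ and $m_2\ge0$ would force $m_1\equiv0$. After scaling $z$ and translating $s$, we have $z(1)=1$ and $z(s)=0$. Put $v:=z(s^2)\ge0$. Then $m_1=-r\neq0$ and $m_2=v+r^2>0$. By (2), $r$ determines $p$ and has the same sign as $p$, and
$$z(s^3)=\frac{r^3}{4}+\frac{3vr}{2}-\frac{3v^2}{4r}.$$
The right side is strictly increasing on each of $(-\infty,0)$ and $(0,\infty)$. So the two points coincide, a contradiction.

Hence $m_1(r)=0$ at one of the points. Then $m_2(r)=m_3(r)=m_4(r)=0$, so $z$ is a multiple of $\delta_r$. Each $f_{r,p}$ has exactly one real zero, so $a(t)$ and $a(\varphi(t))$ have the same one. This zero is therefore eventually constant, and the kernel vanishes. □

The next lemma lets us recover $K_0$ from any convex cone lying between $\operatorname{cone}\{\sigma_t\}$ and $P$. It is enough to intersect that cone with $J(R^*)$ and then add $R$.

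**Lemma 3.2.** $J(R^*)\cap P\subseteq K_0$.

*Proof.* Let $z\in R^*$ and $f:=Jz\in P$. If $z(1)=0$, then $f$ has degree less than four and is nonnegative, so $f\in R$. Otherwise, scale and translate so that $z(1)=1$ and $z(s)=0$. Then $f=s^4+c_2s^2+c_1s+c_0$, where
$$c_2=6z(s^2)-2,\qquad c_0=z(s^4)-2z(s^2)+1 .$$
Since $s^2,s^4\in R$, we have
$$c_2\ge-2,\qquad 3c_0+c_2\ge1.\tag{3}$$

We show that every nonnegative $f$ of this form satisfying (3) lies in $K_0$. For fixed $c_2$ and $c_0$, the values of $c_1$ with $f\in P$ form a compact interval. At its endpoints $f$ has a real zero. By convexity we may therefore assume that
$$f=y^2(y^2+2py+w),\qquad y=s-r .$$
Comparing coefficients gives $p=2r$, $c_2=w-6r^2$ and $c_0=r^2(w-3r^2)$. So (3) becomes
$$w\ge\tfrac32p^2-2,\qquad w\ge1+\tfrac34p^2.\tag{4}$$

By reflecting $s$, assume $p\ge0$. We have $f'=2y(2y^2+3py+w)$, so $f\in R$ if $w\ge\frac98p^2$. If $w<\frac98p^2$, then (4) gives $\frac83<p^2<\frac{16}3$. Hence $\frac43<p<\frac83$, and so $\frac98p^2<\frac92p-4$. Combining this with the tangents at $p=2$ to the parabolas in (4), we obtain
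$$w\ge6p-8,\qquad w\ge3p-2,\qquad w\le\tfrac92p-4.$$
Thus $(p,w)$ lies in the triangle with vertices $(2,4)$, $(\frac43,2)$ and $(\frac83,8)$. The first vertex corresponds to $y^2(y+2)^2=\sigma_{r-1}$. The other two satisfy $w=\frac98p^2$ and correspond to members of $R$. □

## 4 Some Cones with Prescribed Edges

Let $\Omega_n$ be the unit sphere in $\mathbb R^{n+1}$, with $n\ge1$. Let $\mathcal Q_n$ be the space of restrictions to $\Omega_n$ of polynomials of degree at most two. The evaluations $\delta_x$, $x\in\Omega_n$, generate a proper cone $M_n\subset\mathcal Q_n^*$, whose dual consists of the nonnegative functions.

By the rank-one decomposition of Sturm and Zhang [22], $z\in M_n$ if and only if $z(h^2)\ge0$ for all affine $h$. This is a rational SDP description. Integration against the uniform probability measure is a rational point $e\in\operatorname{int}(M_n)$.

We call a closed convex semialgebraic cone $N\subseteq M_n^*$, $N\ne\{0\}$, *thin* if each of its nonzero members has at most two zeros on $\Omega_n$. An *edge* of $N$ is a two-element set that is the zero set of a member of $N$.

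### 4.1 Removing Unwanted Faces

Both $M_n$ and $N^*$ may have many chains. We construct a cone between them whose chains all come from edges of $N$.

**Proposition 4.1.** *For every thin cone $N$ there is a proper semialgebraic cone $E=E(N)$ with the following properties.*

1. *$M_n\subseteq E\subseteq N^*$ and $1\in\operatorname{int}(E^*)$.*
2. *If a face of $E$ has a $\varphi$-chain, then there is a semialgebraic map $\gamma$ into $\Omega_n$ such that $\{\gamma(t),\gamma(\varphi(t))\}$ is eventually an edge of $N$.*
3. *From a rational SDP description of $N$ one can compute one of $E$, whose size is bounded in terms of the given size.*

*Proof.* Use the Euclidean norm on $\mathcal Q_n^*$ given by a basis of $\mathcal Q_n$ consisting of monomials. Put $\omega:=1+\dim\mathcal Q_n$. On the hyperplane $z(1)=1$, define
$$w(z):=\omega-\|z\|^2,\qquad \eta(z):=\min\{z(f):f\in N,\ e(f)=1\}.$$
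Let $d(z)$ be the distance from $z$ to the base $B:=\{z\in M_n:z(1)=1\}$. The function $w$ is strictly concave, $\eta$ is concave, and $d$ is convex. On $B$ we have $w>0$ and $\eta\ge0$. Let $E$ be the cone generated by the compact convex set
$$C:=\big\{z:\ z(1)=1,\ w(z)\ge0,\ \eta(z)\ge0,\ d(z)\le\sqrt{w(z)\eta(z)}\big\}.$$
Part 1 is immediate.

Part 3 holds because $z\in E$ if and only if there are $\hat z\in M_n$, $\beta\ge0$ and $0\le\alpha\le\omega z(1)$ with
$$\hat z(1)=z(1),\quad z-\beta e\in N^*,\quad \|z\|^2\le z(1)\big(\omega z(1)-\alpha\big),\quad \|z-\hat z\|^2\le\alpha\beta.\tag{5}$$
The last two constraints can be written with $2\times2$ semidefinite blocks.

For part 2, consider a nondegenerate segment $[z,z']$ in the relative boundary of $C$, with midpoint $\bar z$. We have $w(\bar z)>\frac12(w(z)+w(z'))\ge0$. If $\eta(\bar z)$ were positive, then concavity of the geometric mean would give
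$$\sqrt{w(\bar z)\eta(\bar z)}>\tfrac12\sqrt{w(z)\eta(z)}+\tfrac12\sqrt{w(z')\eta(z')}\ge d(\bar z),$$
placing $\bar z$ in the relative interior of $C$. So $\bar z(f)=0$ for some nonzero $f\in N$. On the face of $C$ exposed by $f$ we have $\eta=0$, and hence $d=0$. That face contains $[z,z']$ and consists of the probability measures on the zero set of $f$. This zero set is therefore an edge.

It follows that all faces of $E$ other than $E$ have dimension at most two. So we need only consider a chain $(a,b)$ in $E$ itself, normalized so that $a(t)\in C$. By part 3 of Lemma 2.1, $[a(t),a(\varphi(t))]$ is eventually a nondegenerate boundary segment. Both of its endpoints are thus measures on one edge $\{p,q\}$. Such a measure is determined by the functional it induces, because $\|x-p\|^2\|x-q\|^2\in\mathcal Q_n$ and $\delta_p,\delta_q$ are linearly independent.

Suppose that the support of $a(t)$ eventually has two points. Then it equals the support of $a(\varphi(t))$, so it is eventually constant. Each $b(t)$ vanishes on this support, and so the kernel vanishes. Hence $a(t)=\delta_{\gamma(t)}$ eventually, and $\gamma$ has the required property. □

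The inverse stereographic projection $\iota(x):=(2x,\|x\|^2-1)/(\|x\|^2+1)$ maps $\mathbb R^n$ onto $\Omega_n$ minus one point, the *pole*. It satisfies
$$\|\iota(x)-\iota(x')\|^2=\frac{4\|x-x'\|^2}{(1+\|x\|^2)(1+\|x'\|^2)}.\tag{6}$$

As a first application, identify $\mathcal Q_1$ with $V$ through $f\mapsto(1+s^2)^2f(\iota(s))$. For $\rho>1$, let $N_\rho$ be the cone generated by the constant $1\in V$ and the polynomials $(s-t)^2(s-\rho t)^2$, $t\in\mathbb R$. It is thin, and its edges correspond to the pairs $\{t,\rho t\}$ with $t\ne0$. Put $E_\rho:=E(N_\rho)$.

**Theorem 4.1.** *Each $E_\rho$ is five-dimensional and satisfies $E_\rho\preccurlyeq\mathbb S^3_+$. If $E_\rho\preccurlyeq E_{\rho_1}\oplus\dots\oplus E_{\rho_k}$, then $\ln\rho_i/\ln\rho\in\mathbb Q$ for some $i$. Consequently, there are continuum many of these cones, none of which is representable by finitely many of the others.*

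*Proof.* Membership in $N_\rho^*$ amounts to nonnegativity of a quartic in $t$, which needs one $3\times3$ block. So (5) expresses $E_\rho$ by blocks of order at most three. To obtain (1), restrict each block to the smallest face containing its feasible values. Then replace each block $X$ of smaller order by $X\oplus(\operatorname{tr}X)I$.

Let $\varphi(t):=\rho t$. The maps $a(t):=\delta_t$ and $b(t):=(s-t)^2(s-\rho t)^2$ form a $\varphi$-chain in $E_\rho$. Under the hypothesis, Proposition 2.1 and Lemma 2.1 give a $\varphi$-chain in some $E_{\rho_i}$. Proposition 4.1 then gives a real semialgebraic function $\gamma$ such that eventually $\gamma(\rho t)=\rho_i^{\pm1}\gamma(t)\neq0$, with a fixed sign. Since $\gamma(t)\sim ct^q$ with $q\in\mathbb Q$, we get $\rho^q=\rho_i^{\pm1}$.

For the last claim, choose one value of $\ln\rho$ from each class of positive reals modulo rational factors. □

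### 4.2 Prescribing the Edges

The convex hull of a semialgebraic family of functions need not have an SDP description. We use a moment relaxation [13] instead, and check that it creates no new edges.

**Proposition 4.2.** *Let $g$ be a nonnegative polynomial, and let $\Gamma:=\{(p,q)\in\Omega_n\times\Omega_n:g(p,q)=0\}$. There is a thin cone $N$ such that*

1. *$\|x-p\|^2\|x-q\|^2\in N$ for all $(p,q)\in\Gamma$;*
2. *every edge of $N$, taken in one of its two orders, belongs to $\Gamma$.*

*The cone $N$ has an explicit SDP description, which is rational if $g$ is. Its size is bounded in terms of $n$ and $\deg g$.*

*Proof.* Fix $\ell\ge\max\{4,\deg g\}$. Let $Y$ be the cone of linear functionals $y$, on polynomials in $(p,q)$ of degree at most $2\ell$, that satisfy the following conditions:

- $y(h^2)\ge0$ whenever $\deg h\le\ell$;
- $y$ vanishes on the multiples of $\|p\|^2-1$ and of $\|q\|^2-1$;
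- $y(g)=0$.

For $y\in Y$ and $x\in\Omega_n$, put
$$f_y(x):=y\big(\|x-p\|^2\|x-q\|^2\big)=4y\big((1-\langle x,p\rangle)(1-\langle x,q\rangle)\big).$$
This is a nonnegative member of $\mathcal Q_n$. Let $N:=\{f_y+c:\ y\in Y,\ c\ge0\}$. Taking $y$ to be evaluation at a point of $\Gamma$ proves part 1.

By induction on the degree, the sphere equations give $y(h^2)\le y(1)$ for monomials $h$ of degree at most $\ell$. By the Cauchy–Schwarz inequality, all moments of $y$ are then bounded in absolute value by $y(1)$. Also
$$e(f_y)=4y\big(1+\langle p,q\rangle/(n+1)\big)\ge2y(1).$$
Hence $N$ is closed.

Now let a nonzero $f\in N$ vanish at distinct points $a$ and $b$. After scaling, $f=f_y$ with $y(1)=1$. Let $U$ be the linear span of the products $(p-a)_i(q-a)_j$ and $(p-b)_i(q-b)_j$. The functional $y$ vanishes on the squares of these products. By Cauchy–Schwarz, $y(uh)=0$ whenever $u\in U$ and $\deg h\le\ell$.

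Choose an affine function $L$ with $L(a)=0$ and $L(b)=1$, and put $\alpha:=L(p)$ and $\beta:=L(q)$. Then $U$ contains $\alpha\beta$, $(1-\alpha)(1-\beta)$, and the coordinates of
$$\beta(p-a),\quad(1-\beta)(p-b),\quad\alpha(q-a),\quad(1-\alpha)(q-b).$$
So it contains $1-\alpha-\beta$ and the coordinates of
$$p-\beta a-(1-\beta)b,\qquad q-(1-\beta)a-\beta b.$$
These linear relations reduce any $h$ of degree at most $\ell$ to a polynomial in $\beta$. We reduce it further modulo $\beta(1-\beta)=\beta(1-\alpha-\beta)+\alpha\beta$. All multipliers used have degree at most $\ell$, so
$$y(h)=\theta\,h(a,b)+(1-\theta)\,h(b,a),\qquad\theta:=y(\beta).$$

The choices $h=\beta^2$ and $h=(1-\beta)^2$ show that $0\le\theta\le1$. The choice $h=\|x-p\|^2\|x-q\|^2$ shows that $a$ and $b$ are the only zeros of $f$, so $N$ is thin. The choice $h=g$ proves part 2. □

## 5 Semialgebraic Solutions of Difference Equations

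Let $F$ be a real polynomial in $\lambda=(\lambda_1,\dots,\lambda_m)$, and let $n:=2m+2$. Write the points of $\mathbb R^n$ as $(s,\mu,\lambda,u)$, with $s,\mu\in\mathbb R$ and $\lambda,u\in\mathbb R^m$. Such a point is *admissible* if $F(\lambda)=0$ and $\mu\in\{1,2,3\}$. With $\psi(s):=1/(1+s^2)$, define
$$\Phi(s,\mu,\lambda,u):=(s+2,\mu,\lambda,u'),\qquad u_j':=u_j+\mu\big(\psi(s+2\lambda_j)-\psi(s)\big).$$

**Lemma 5.1.** *Let $\gamma$ be a semialgebraic curve of admissible points. Suppose that $\gamma(t+2)=\Phi(\gamma(t))$ eventually, or that $\gamma(t)=\Phi(\gamma(t+2))$ eventually. Then $F$ has a zero in $\mathbb Z^m$.*

*Proof.* The coordinates $\mu$ and $\lambda$ are eventually constant along $\gamma$. So is $s-t$ in the first case, and $s+t$ in the second. Each $u_j$ is therefore a semialgebraic germ in the variable $s$, at $+\infty$ or at $-\infty$, satisfying
$$u_j(s+2)-u_j(s)=\chi(s):=\mu\big(\psi(s+2\lambda_j)-\psi(s)\big).$$

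Let $X^d+c(s)X^{d-1}+\cdots$ be the minimal polynomial of $u_j$ over $\mathbb R(s)$. The corresponding coefficient for $u_j(s+2)$ is $c(s+2)$, and for $u_j+\chi$ it is $c(s)-d\chi(s)$. These two germs are equal. Hence the rational function $v:=-c/d$ satisfies $v(s+2)-v(s)=\chi(s)$.

We now apply the classical residue test for rational summation (see [6]). By telescoping, the residues of $v(s+2)-v(s)$ at the points of $\mathrm i+2\mathbb Z$ add up to zero. The term $-\mu\psi(s)$ contributes a nonzero residue at $\mathrm i$ and no other. So one of the poles $\pm\mathrm i-2\lambda_j$ of $\psi(s+2\lambda_j)$ lies in $\mathrm i+2\mathbb Z$. Since $\lambda_j$ is real, it is an integer. □

Let $\mathcal C$ be the algebra of continuous functions on the circle $\mathbb R\cup\{\infty\}$. Let $\mathcal B$ be the algebra of finite sums $\sum_i v_i(s)w_i(t)$ with $v_i,w_i\in\mathcal C$.

**Lemma 5.2.** *Suppose that $F$ has a zero in $\mathbb Z^m$. Then there are curves $\gamma_1,\gamma_2,\gamma_3:\mathbb R\to\mathbb R^n$ of admissible points and a nonnegative $A\in\mathcal B$ such that*
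$$\gamma_\mu(t+2)=\Phi(\gamma_\mu(t)),\qquad\|\gamma_\mu(s)-\gamma_\mu(t)\|^2=(s-t)^2\big(1+\mu^2A(s,t)\big).$$
*Moreover, $\|\gamma_\mu(s)\|^2-s^2$ is bounded.*

*Proof.* Let $\lambda$ be an integer zero. Put
$$u_j(s):=\sum_{i=0}^{\lambda_j-1}\psi(s+2i)\ \text{ if }\lambda_j\ge0,\qquad u_j(s):=-\sum_{i=\lambda_j}^{-1}\psi(s+2i)\ \text{ if }\lambda_j<0.$$
Take $\gamma_\mu(s):=(s,\mu,\lambda,\mu u(s))$ and $A(s,t):=\|u(s)-u(t)\|^2/(s-t)^2$. The function $A$ extends to a member of $\mathcal B$, because
$$\frac{\psi(s)-\psi(t)}{s-t}=-s\psi(s)\cdot\psi(t)-\psi(s)\cdot t\psi(t)$$
lies in $\mathcal B$, and $\mathcal B$ is invariant under translations. The other claims are immediate. □

## 6 Existence and Efficiency of Representations

Each curve in Lemma 5.2 will reproduce $\sigma_t(s)$ up to a positive factor. The next lemma shows how three such factors can be cancelled using only nonnegative weights.

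**Lemma 6.1.** *Let $k_1,k_2,k_3\in\mathcal B$ satisfy $k_\mu\ge1$, and suppose that $\sum_\mu c_\mu k_\mu=1$ for some real constants $c_\mu$. Then there are finitely many indices $\mu_j\in\{1,2,3\}$ and functions $\alpha_j\ge0$ and $0\le\beta_j\le1$ such that*
$$\sum_j\beta_j(s)\,\alpha_j(t)\,k_{\mu_j}(s,t)=1.$$

*Proof.* Put $k:=k_1+k_2+k_3$. Let $h\in\mathcal B$ be a polynomial in $k$ that is uniformly close to $1/k$. If it is close enough, the functions
$$\tilde c_\mu:=h+c_\mu(1-hk)\in\mathcal B$$
are strictly positive on the compact torus $(\mathbb R\cup\{\infty\})^2$. They satisfy $\sum_\mu\tilde c_\mu k_\mu=1$.

Write $\tilde c_\mu(s,t)=\langle v(s),w(t)\rangle$, with continuous vector-valued maps $v$ and $w$ on the circle. The compact range of $v$ lies in the open convex set $\{x:\langle x,w(t)\rangle>0\text{ for all }t\}$. It therefore lies in a polytope contained in that set. Express $v(s)=\sum_j\beta_j(s)v_j$ as a convex combination of the vertices $v_j$, and put $\alpha_j(t):=\langle v_j,w(t)\rangle$. Doing this for each $\mu$ proves the lemma. □

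We can now define $G_F$. Consider the equations
$$x'=\Phi(x),\qquad F(\lambda)=0,\qquad(\mu-1)(\mu-2)(\mu-3)=0,$$
where $x=(s,\mu,\lambda,u)$. Substitute $x=\iota^{-1}(p)$ and $x'=\iota^{-1}(q)$, and clear denominators. Let $g(p,q)$ be the sum of the squares of the resulting polynomials. When neither $p$ nor $q$ is the pole, $g(p,q)=0$ if and only if $x$ is admissible and $x'=\Phi(x)$.

Let $N$ be the cone that Proposition 4.2 assigns to $g$, let $E:=E(N)$, and put
$$G_F:=E^*\oplus R\oplus R^*.$$

**Theorem 6.1.** *For every real polynomial $F$ in $m$ variables,*
$$K_0\preccurlyeq G_F\iff F\text{ has a zero in }\mathbb Z^m.$$
*If $F$ has integer coefficients, then a rational SDP description of $G_F$ can be computed from $F$. Its size is bounded in terms of $m$ and $\deg F$.*

*Proof.* The claim about descriptions follows from Lemma 3.1 and Propositions 4.1 and 4.2.

Suppose that $K_0\preccurlyeq G_F$. By Example 2.1 and Proposition 2.1, some face of $G_F^*=E\oplus R^*\oplus R$ has a shift-chain. By Lemma 2.1 and Proposition 3.1, some face of $E$ has one. Proposition 4.1 gives a semialgebraic $\gamma$ such that $\{\gamma(t),\gamma(t+2)\}$ is eventually an edge of $N$. As $\gamma$ is not eventually constant, it eventually avoids the pole. By Proposition 4.2, $g$ vanishes on this pair in one of its two orders, and one order works for all large $t$. So Lemma 5.1 applies to $\iota^{-1}\circ\gamma$, and $F$ has an integer zero.

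Conversely, suppose that $F$ has an integer zero. Take $\gamma_\mu$ and $A$ from Lemma 5.2. For $h\in\mathcal Q_n$, put
$$(T_\mu h)(s):=\big(1+\|\gamma_\mu(s)\|^2\big)^2\,h\big(\iota(\gamma_\mu(s))\big).$$
By Proposition 4.2, the function
$$x\mapsto\|x-\iota(\gamma_\mu(t-1))\|^2\,\|x-\iota(\gamma_\mu(t+1))\|^2$$
belongs to $N\subseteq E^*$. By (6), a suitable positive multiple $h_{\mu,t}$ of it satisfies
$$(T_\mu h_{\mu,t})(s)=\sigma_t(s)\,k_\mu(s,t),$$
where
$$k_\mu(s,t):=\big(1+\mu^2A(s,t-1)\big)\big(1+\mu^2A(s,t+1)\big).$$
This expression is a polynomial of degree at most two in $\mu^2$, with constant term $1$. Interpolation gives $\frac32k_1-\frac35k_2+\frac1{10}k_3=1$. Lemma 6.1 now yields
$$\sigma_t=\sum_j\beta_j\,T_{\mu_j}\big(\alpha_j(t)h_{\mu_j,t}\big)\qquad\text{for all }t\in\mathbb R.\tag{7}$$

To obtain strict feasibility we add one more term. Choose $z_0\in\operatorname{int}(P^*)\subseteq\operatorname{int}(R^*)$. Then $Jz_0$ is a positive polynomial of degree exactly four, whereas $T_\mu1=O(1+s^4)$. After replacing $z_0$ by a large multiple, we have
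$$\beta_0:=Jz_0-\sum_j\beta_jT_{\mu_j}1\ge0\quad\text{on }\mathbb R.$$

Let $K$ be the convex cone of all sums $Jz+f$ with $z\in R^*$ and $f\in R$, for which there are $h_j\in E^*$ and $\nu\ge0$ such that
$$Jz=\sum_j\beta_jT_{\mu_j}h_j+\nu\beta_0\quad\text{as functions on }\mathbb R.\tag{8}$$
Members of $E^*\subseteq M_n^*$ are nonnegative functions, so (8) implies $Jz\in P$. By Lemma 3.2, $K\subseteq K_0$. Clearly $R\subseteq K$. By (7), the choice $z=\delta_t$, $f=0$ and $\nu=0$ shows that $\sigma_t\in K$. Hence $K=K_0$.

Condition (8) defines a linear subspace in the finitely many variables $(z,f,(h_j),\nu)$. This subspace contains the strictly feasible point with $z=z_0$, $f\in\operatorname{int}(R)$, $h_j=1$ and $\nu=1$. We write $\nu\ge0$ as $\nu f_0\in R$, for a fixed $f_0\in\operatorname{int}(R)$. Finally, we add unused summands to complete a direct sum of copies of $G_F$. This gives a representation of the form (1), so $K_0\preccurlyeq G_F$. □

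**Corollary 6.1.** *There is a computable sequence of rational SDP descriptions, of bounded size, of proper cones $G_1,G_2,\dots$ with the following properties.*

1. *The set $\mathcal A:=\{a\in\mathbb N:K_0\preccurlyeq G_a\}$ is undecidable.*
2. *Its complement is not recursively enumerable. Thus no sound system of finite, algorithmically checkable certificates proves all true statements $K_0\not\preccurlyeq G_a$.*
3. *No computable function $B:\mathbb N\to\mathbb N$ satisfies $\kappa(K_0,G_a)\le B(a)$ for all $a\in\mathcal A$.*

*Proof.* Let $\mathcal A$ be recursively enumerable and undecidable. By the Davis–Putnam–Robinson–Matiyasevich theorem [14], there is an integer polynomial $F(a,\lambda)$ such that $a\in\mathcal A$ exactly when $F(a,\cdot)$ has an integer zero. Put $G_a:=G_{F(a,\cdot)}$. Theorem 6.1 gives parts 1 and 2.

In a lifted-$G_a^k$-representation one needs at most $\dim G_a^k$ auxiliary variables. For given $a$ and $k$, the existence of such a representation is therefore a first-order sentence over the reals, and so it is decidable. A computable $B$ as in part 3 would then decide $\mathcal A$. □

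**Remark 6.1.** Some authors ask only that $K=\pi(G^k\cap W)$, without strict feasibility. For this notion the equivalence in Theorem 6.1 holds with $G_F^*$ in place of $G_F$.

For necessity, let $Z$ be the smallest face of $(G_F^*)^k$ containing the feasible set. Lifting $a(t)$ to $Z$, and extending $b(t)$ to a member of $Z^*$ as in Proposition 2.1, gives a chain in $Z$. For sufficiency, interchange $s$ and $t$ in (7), using $\sigma_t(s)=\sigma_s(t)$. Then replace (8) by
$$(Jz)(s)=\sum_j\alpha_j(s)\,z_j(h_{\mu_j,s})\ \text{ for all } s,\qquad z_j\in E.\qquad\square$$

The simplest instance of the construction already shows how irregular the size of a representation can be.

**Example 6.1.** Take $m=1$ and $F(\lambda):=\lambda-a$, with a real parameter $a$. The resulting cones $H_a:=G_F$ form a semialgebraic family of fixed dimension, and $K_0\preccurlyeq H_a$ if and only if $a\in\mathbb Z$. For each $k$, the parameters with $\kappa(K_0,H_a)\le k$ form a semialgebraic subset of $\mathbb Z$, hence a finite set. Therefore $\kappa(K_0,H_a)\to\infty$ as $|a|\to\infty$ through the integers, although all the cones $H_a$ have SDP descriptions of the same size. □
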